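# Gaussian Priors in Adversarial Online Learning: from Sufficient Conditions to a Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case regret of Thompson sampling in adversarial full-information online learning under a general Gaussian process prior that is IID across rounds. Up to logarithms of the horizon and of a covering number, this regret is the prior regret plus the regret of the hardest two-expert game. The two experts are probability measures on the action space, and the noise separating them is measured by the convex order in the prior's feature space. The upper bound holds for every reward class. The lower bound holds for every class that can approximate the convex functions of the features. The proof identifies a covariance inequality between rewards and prior that is sufficient for low regret and, in the same sense, necessary. As an application, we find the sharp smoothness threshold for every Matérn prior against every Sobolev class on $[0,1]^d$. In particular, a Matérn-$\nu$ prior has $O(\sqrt T)$ regret against $\alpha$-Hölder rewards when $\alpha>\min(\nu,2)/2$, and polynomially larger regret when $\alpha<\min(\nu,2)/2$.

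## 1 Introduction

In online learning, a learner repeatedly selects an action from a set $X$, and an adversary selects a reward function from a class $Y$. The learner competes with the best fixed action in hindsight (Cesa-Bianchi and Lugosi, 2006). Equilibrium computation and interactive decision-making both reduce to this game (Roughgarden, 2016; Foster et al., 2021), often with $X$ infinite and $Y$ defined by a smoothness condition.

Building on Gravin et al. (2016), Terenin and Negrea (2025) proposed a Bayesian algorithm for this setting. The learner places a Gaussian process prior on the adversary's future rewards, samples them, and plays the action that would finish first. Each round takes one sample and one optimization. They proved $O(\sqrt T)$ regret under a pointwise inequality between $Y$ and the prior's kernel, and verified it for the Matérn-1/2 kernel and Lipschitz rewards. They asked for the right general form of this inequality, and for the correspondence between smoothness classes and priors. Both are parts of one question:

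> *Given a Gaussian process prior and a class of reward functions, what regret can an adversary force Thompson sampling to incur?*

We answer it as follows.

1. **A characterization.** Let $\gamma$ be a draw from the prior. Under a richness condition on $Y$, needed only for the lower bound, the worst-case regret equals
$$
\sqrt T\,\mathbb E\max_x\gamma(x)\;+\;\sup_{p,p'}\min\left\{T\,d_Y(p,p'),\ \sqrt T\,\frac{d_Y(p,p')^2}{d_{\rm cx}(p,p')}\right\}
$$
up to logarithmic factors (Theorem 7). Here $p,p'$ are probability measures on $X$. The distance $d_Y$ tests them against rewards, and $d_{\rm cx}$ tests them against convex Lipschitz functions of the prior's features.

2. **The general key inequality.** It suffices that for each reward $y$ some auxiliary Gaussian process $\zeta$ of bounded size satisfies
$$
(y(x)-y(x'))^2\le \operatorname{Cov}\big(\zeta(x)-\zeta(x'),\,\gamma(x)-\gamma(x')\big)
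$$
(Theorem 4). Conversely, low regret forces such a process to exist for a close approximation of $y$ (Corollary 8).

3. **A phase diagram.** For a Matérn-$\nu$ prior and a ball of the Sobolev space $W^{s,r}([0,1]^d)$, the threshold for $\sqrt T$ regret is
$$
s^*=\frac dr+\frac{\min(\nu,1)}2+\big(\min(\nu,2)-1\big)_+\Big(\frac12-\frac1r\Big)_+ \tag{1}
$$
(Theorem 9). For Hölder classes we also determine the regret exponent below the threshold.

Thompson sampling in this form is a follow-the-perturbed-leader algorithm (Kalai and Vempala, 2005), and we use the potential-based analysis of Abernethy et al. (2014). The closest result is that of Negrea, Terenin and Farina (2027), who extend the key inequality to arbitrary covariances on finite subsets of $\mathbb R^d$. Their condition and that of Terenin and Negrea both imply the special case of ours in which $\zeta$ is a multiple of $\gamma$. Other analyses assume that the perturbation separates all pairs of actions (Dudík et al., 2020; Block and Shetty, 2025), or combine linear perturbations with Lipschitz rewards (Suggala and Netrapalli, 2020). All of these are sufficient conditions. The lower bounds of Cohen and Hazan (2015) and Negrea et al. (2027) concern particular instances.

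Our proofs borrow three ideas. The softmax computation is the one Chatterjee (2005) used for the Sudakov–Fernique inequality. The duality between choice probabilities and potentials is standard in discrete choice and optimal transport (Galichon and Salanié, 2022). The multiscale approximation is that of real interpolation (Bergh and Löfström, 1976). The distance $d_{\rm cx}$ is a symmetrized barycentric transport cost in the sense of Gozlan et al. (2017).

## 2 Full-information Online Learning with a Gaussian Prior

Let $X$ be a compact metric space. Let $Y\subseteq C(X)$ be convex, symmetric and equicontinuous, with $\|y\|_\infty\le1$ for all $y\in Y$. In each round $t\le T$:

1. The learner chooses a probability measure $p_t$ on $X$.
2. The adversary chooses $y_t\in Y$.
3. The learner observes $y_t$ and earns $\langle y_t,p_t\rangle=\int y_t\,dp_t$ in expectation.

Writing $y_{1:t}=y_1+\dots+y_t$, the regret is
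$$
R(p,y)=\max_x y_{1:T}(x)-\sum_{t=1}^T\langle y_t,p_t\rangle .
$$
For Sobolev balls on a fixed cube, chaining shows that the minimax regret is $\Theta(\sqrt T)$ (Rakhlin et al., 2015). Our concern is the regret of a given prior.

Let $\gamma\sim\mathrm{GP}(0,k)$ have continuous paths, and put $w=\mathbb E\max_x\gamma(x)$. Let $\mathcal G$ be the closed span of the variables $\gamma(x)$ in $L^2$, with norm $\|\cdot\|_2$. The reproducing kernel Hilbert space (RKHS) of $k$ consists of the functions $x\mapsto\operatorname{Cov}(a,\gamma(x))$ for $a\in\mathcal G$, with norm $\|a\|_2$.

We assume that $d_k(x,x')=\|\gamma(x)-\gamma(x')\|_2$ is positive for $x\ne x'$. For $f\in C(X)$, the maximizer of $f+\gamma$ is then almost surely unique (Kim and Pollard, 1990, Lemma 2.6). We denote its law by $p^f$.

**Definition 1 (Terenin and Negrea, 2025).** Put $\sigma_t=\sqrt{T-t+1}$ and $z_t=y_{1:t-1}/\sigma_t$. *Thompson sampling* with the IID prior $\mathrm{GP}(0,k)$ plays the maximizer of $y_{1:t-1}+\sigma_t\gamma$, so that $p_t=p^{z_t}$. We write $R_T$ for the supremum of its regret over all sequences in $Y$.

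Since $p_t$ depends only on past rewards, adaptive adversaries can force no more than $R_T$. The *prior regret* is $\sqrt T w$. The letters $c,C$ denote positive universal constants, except in Section 4.2 and Appendix C.

## 3 The Regret of Thompson Sampling under a General Gaussian Prior

We first reduce regret to the curvature of one convex function, and then bound that curvature from both sides. Proofs are in the appendices.

### 3.1 Regret as Curvature: upper and lower bounds

Let $\Phi(f)=\mathbb E\max_x(f+\gamma)(x)$, and define
$$
D(g\,\|\,f)=\Phi(g)-\Phi(f)-\langle g-f,p^f\rangle,\qquad W(f)=\Phi(f)-\langle f,p^f\rangle .
$$
The Bregman divergence $D$ is nonnegative. Also $W(f)\le w$, because $W(f)$ is the expected value of $\gamma$ at the maximizer of $f+\gamma$.

**Proposition 2.** *For every reward sequence,*
$$
R(p,y)\le\sqrt T w+\sum_{t=1}^T\sigma_t D(z_t+y_t/\sigma_t\,\|\,z_t), \tag{2}
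$$
$$
R(p,y)\ge\sum_{t=1}^{T-1}\sigma_{t+1}D(z_{t+1}\,\|\,z_t)+\sum_{t=1}^T(\sigma_t-\sigma_{t+1})\big(w-W(z_t)\big). \tag{3}
$$

The first bound is due to Terenin and Negrea (2025). In the second, every term is nonnegative. An adversary can therefore steer $z_t$ to a point of high curvature and oscillate there, and the learner cannot recover the loss in other rounds.

### 3.2 A Covariance Inequality between Rewards and Prior

For a function or process $v$ and a pair of points $x,x'$, write $\nabla v=v(x)-v(x')$.

**Definition 3.** A *certificate* for $y\in C(X)$ is a family $\zeta(x)\in\mathcal G$, $x\in X$, such that
$$
(\nabla y)^2\le\operatorname{Cov}(\nabla\zeta,\nabla\gamma)\qquad\text{for all }x,x'. \tag{4}
$$
Let $\kappa(y)$ be the infimum of $\mathbb E\sup_x\zeta(x)$ over certificates. Here the expected supremum means the supremum of expected maxima over finite sets.

Any centered process jointly Gaussian with $\gamma$ may be used. Projecting it onto $\mathcal G$ preserves (4) and, by Jensen's inequality, does not increase its expected supremum.

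**Theorem 4.** *For every $T$, we have $R_T\le\sqrt T\,\big(w+\sup_{y\in Y}\kappa(y)\big)$.*

Suppose that the prior has constant variance $\sigma^2$ and the rewards are bounded by $\beta$. The condition of Terenin and Negrea, with constant $C_{Y,k}$, gives $|\nabla y|\le(\beta+C_{Y,k})d_k^2/(2\sigma^2)$. Hence $\zeta=\sigma^{-2}\beta(\beta+C_{Y,k})\gamma$ is a certificate, and Theorem 4 recovers their bound with the same constant. Likewise, adding the condition of Negrea et al. (2027) for $(x,x')$ and for $(x',x)$ bounds $(\nabla y)^2$ by a multiple of $d_k^2$. Their normal-cone condition is not needed.

The gain comes from letting $\zeta$ be rougher than $\gamma$. For example, let $\gamma$ be Brownian motion on $[0,1]$, and take
$$
\zeta(x)=\int_0^1\operatorname{sign}(x-s)\,|x-s|^{2\alpha-1}\,d\gamma(s).
$$
This integral exists for $\alpha>1/4$, and $\operatorname{Cov}(\nabla\zeta,\nabla\gamma)=|x-x'|^{2\alpha}/\alpha$. It therefore certifies $\alpha$-Hölder rewards that are much rougher than the prior's own samples.

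### 3.3 A Characterization via the Convex Order

We next identify the geometry that decides whether certificates exist.

**Definition 5.** Let $\mathcal U$ be the set of functions $u:X\to\mathbb R$ that admit *slopes* $a_x\in\mathcal G$, with $\|a_x\|_2\le1$, satisfying
$$
u(x')\ge u(x)+\operatorname{Cov}\big(a_x,\gamma(x')-\gamma(x)\big)\qquad\text{for all }x,x'.
$$
For probability measures $p,p'$ on $X$, put
$$
d_{\rm cx}(p,p')=\sup_{u\in\mathcal U}|\langle u,p-p'\rangle|,\qquad d_Y(p,p')=\sup_{y\in Y}\langle y,p-p'\rangle .
$$
Finally, reading division by zero as $\infty$, put
$$
B_T=\sup_{p,p'}\min\left\{T\,d_Y(p,p'),\ \sqrt T\,\frac{d_Y(p,p')^2}{d_{\rm cx}(p,p')}\right\}.
$$

Thus $\mathcal U$ consists of the convex 1-Lipschitz functions of the feature map $x\mapsto\gamma(x)\in\mathcal G$. It is convex, closed under finite maxima, and contains the constants and the RKHS unit ball. Its elements are 1-Lipschitz for $d_k$.

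To interpret $B_T$, consider two experts whose rewards differ by $\Delta$ per round, and whose difference has standard deviation $e$ under the prior. An alternating adversary earns regret of order $\min\{T\Delta,\sqrt T\Delta^2/e\}$. The quantity $B_T$ applies this formula to pairs of mixtures.

**Definition 6.** For $\eta>0$, let $N(\eta)$ be the least size of the range of a Borel map $\rho:X\to X$ with
$$
\sup_{y\in Y}\|y-y\circ\rho\|_\infty\le\eta,\qquad\mathbb E\|\gamma-\gamma\circ\rho\|_\infty\le\eta .
$$
Put $\lambda(\eta)=\sqrt{2\log(2N(\eta))}$. We call $Y$ *$(T,\eta)$-rich* if every $u\in\mathcal U$ is within uniform distance $\eta$ of an element of $\frac{\sqrt T}{64\lambda(\eta)}Y+\mathbb R$.

The number $N(\eta)$ is finite by compactness. Suppose that, up to constant functions, $Y$ contains all functions that are $\varepsilon$-Lipschitz for $d_k$. Then $Y$ is rich once $T\ge(64\lambda/\varepsilon)^2$. In particular, on a finite action space, every full-dimensional class is rich for large $T$.

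**Theorem 7.** *Let $T\ge64$, $\eta=T^{-3/2}$ and $\lambda=\lambda(\eta)$. Then*
$$
R_T\le\sqrt Tw+C\lambda\,(1+B_T)\log T .
$$
*If $Y$ is $(T,\eta)$-rich, then also*
$$
R_T\ge c\,\big(\sqrt Tw+B_T/\lambda\big)-C\lambda .
$$

Convexity enters each direction for a different reason. For the upper bound, a bound on $B_T$ says, by duality, that each reward is approximated at every scale by differences of elements of $\mathcal U$. The slopes of these approximations can be assembled into a certificate. For the lower bound, whenever $p^f$ gives non-negligible mass to every point of a finite cover, $-f$ lies in $\lambda\mathcal U$. The regularizer that Thompson sampling implicitly uses is therefore Lipschitz for $d_{\rm cx}$, and it cannot be very convex between two measures that are close in this distance.

Combining the two directions shows that (4) is also necessary.

**Corollary 8.** *Under the hypotheses of both parts of Theorem 7, put $K=(R_T+\lambda)/\sqrt T$. Every $y\in Y$ is within uniform distance $C\lambda K/\sqrt T$ of a function that has a certificate with $\sup_x\|\zeta(x)\|_2\le C\lambda K\log T$.*

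## 4 Examples

We first check the theory in the classical setting, and then apply it to the priors commonly used in Bayesian optimization.

### 4.1 Finitely Many Experts

Let $X=[N]$, $Y=[-1,1]^N$ and $k=2I$. Then $\zeta=\gamma$ certifies every reward, and Theorem 4 gives the known bound $4\sqrt{T\log N}$. Every indicator function is a maximum of coordinate indicators. Hence $d_{\rm cx}$ is comparable to total variation, and $B_T\asymp\sqrt T$.

The distance $d_{\rm cx}$ always lies between the maximum mean discrepancy of $k$ and the Wasserstein-1 distance of $d_k$. This example shows that it cannot be replaced by the former. Uniform measures on two halves of $X$ have discrepancy of order $N^{-1/2}$, which would predict regret $\min\{T,\sqrt{NT}\}$.

### 4.2 Experts in $[0,1]^d$ with a Sobolev Adversary

Let $X=[0,1]^d$. Let $k$ be a Matérn kernel of smoothness $\nu\in(0,\infty]$, where $\nu=\infty$ denotes the squared exponential kernel, and put $\bar\nu=\min(\nu,2)$. Let $Y$ be a ball of the Sobolev–Slobodeckij space $W^{s,r}(X)$, with $1\le r\le\infty$ and $s>d/r$. For $r=\infty$ and $s\le 1$, this is a Hölder ball. Constants may now depend on $d$, $k$ and $Y$.

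**Theorem 9.** *Let $s^*$ be given by (1).*

1. *If $s>s^*$, then $R_T\le C\sqrt T$ for all $T$.*
2. *If $s<s^*$, then $R_T\ge T^{1/2+c}$ for all large $T$.*

The Matérn-1/2 prior, previously known to handle Lipschitz rewards, thus handles every Hölder exponent above $1/4$ and none below. Below the threshold, Theorem 7 gives the rate, including its dependence on the prior's amplitude.

**Corollary 10.** *Let $Y$ be an $\alpha$-Hölder ball with $0<\alpha\le\bar\nu/2$. Use the kernel $(\tau^2/T)\,k$, where $1\le\tau\le T/\log T$. For large $T$, uniformly in $\tau$ and up to powers of $\log T$,*
$$
R_T\asymp\tau+T\,\tau^{-\alpha/(\bar\nu-\alpha)} .
$$
*The best amplitude in this range gives regret $T^{1-\alpha/\bar\nu}$, up to such powers.*

Hence $d_{\rm cx}$ cannot be replaced by the Wasserstein distance either. For smooth priors, that distance would place the Hölder threshold at $1/2$, whereas it is $1$.

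Finally, $s^*\to d/r$ as $\nu\to0$, so the learner does not need to know the class.

**Corollary 11.** *There is a single Gaussian process prior on $[0,1]^d$ under which Thompson sampling has regret $O(\sqrt T)$ against every ball of every $W^{s,r}$ with $s>d/r$.*

## 5 Discussion

We have characterized the adversarial regret of Gaussian Thompson sampling by comparing two distances between probability measures, one set by the rewards and one by the prior. This answers the two full-information questions of Terenin and Negrea (2025): inequality (4) is the general key inequality, and (1) matches Sobolev classes to Matérn priors. For choosing a prior, the conclusion is asymmetric. A prior that is too rough costs a constant factor, while one that is too smooth costs a power of $T$.

The two sides of Theorem 7 differ by a factor of order $\log N\cdot\log T$. The theorem therefore determines exponents in $T$ whenever covering numbers are polynomial, but it does not give the sharp dependence on dimension. Its lower bound also requires richness, which low-dimensional linear reward classes can fail. We leave these refinements open, along with the exact behavior at $s=s^*$ and the partial-feedback setting.

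## Appendix A. General Regret Bounds

We use the second difference
$$
S(f;v)=\Phi(f+v)+\Phi(f-v)-2\Phi(f)=D(f+v\,\|\,f)+D(f-v\,\|\,f).
$$
Adding a constant to $f$ changes neither $S$ nor $W$. The function $\Phi$ is 1-Lipschitz in the uniform norm.

**Proof of Proposition 2.** Let $\Phi_t(f)=\mathbb E\max(f+\sigma_t\gamma)$, where $\sigma_{T+1}=0$. Telescoping gives
$$
R(p,y)=\sqrt Tw+\sum_{t=1}^T\big[\Phi_{t+1}(y_{1:t})-\Phi_t(y_{1:t-1})-\langle y_t,p_t\rangle\big].
$$
The map $\sigma\mapsto\mathbb E\max(f+\sigma\gamma)$ is convex and even, so $\Phi_{t+1}\le\Phi_t$. This gives (2).

For $t<T$, substitute $y_t=\sigma_{t+1}z_{t+1}-\sigma_tz_t$. The bracket becomes
$$
\sigma_{t+1}D(z_{t+1}\,\|\,z_t)-(\sigma_t-\sigma_{t+1})W(z_t).
$$
For $t=T$, the bracket is $\max y_{1:T}-\langle y_{1:T},p_T\rangle-W(z_T)\ge-W(z_T)$. Since $\sum_t(\sigma_t-\sigma_{t+1})=\sqrt T$, we obtain (3). ∎

The next lemma describes what the adversary can do with (3).

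**Lemma 12.** *Let $T\ge64$ and $\delta=1/(2\sqrt T)$. For all $z\in\frac{\sqrt T}{16}Y+\mathbb R$ and $y\in Y$,*
$$
R_T\ge c\,T^{3/2}S(z;\delta y),\qquad R_T\ge c\sqrt T\,\big(w-W(z)\big).
$$

*Proof.* We may drop the constant part of $z$. Consider any path with $z_1=0$ and $z_{t+1}-z_t\in\delta Y$ for $t\le T/2$. It is generated by the rewards
$$
y_t=\sigma_{t+1}(z_{t+1}-z_t)-(\sigma_t-\sigma_{t+1})z_t .
$$
For these $t$, we have $z_t\in\frac{\sqrt T}4Y$ and $\frac1{2\sqrt T}\le\sigma_t-\sigma_{t+1}\le\frac1{\sqrt T}$. Hence $y_t\in\frac12Y+\frac14Y\subseteq Y$. Set all later rewards to zero.

Such a path can reach $z$ in $\lceil T/8\rceil$ steps, leaving at least $T/4$ steps before time $T/2$. For the first claim, repeat the four-step cycle $z,\ z+\delta y,\ z,\ z-\delta y$. Each cycle contributes at least $\sqrt{T/2}\,S(z;\delta y)$ to (3). For the second claim, stay at $z$. ∎

**Lemma 13.** *For all $f,y\in C(X)$ and $s\in\mathbb R$, we have $D(f+sy\,\|\,f)\le\kappa(y)s^2/2$. Moreover, if $y=\sum_jy_j$ pointwise, then $\sqrt{\kappa(y)}\le\sum_j\sqrt{\kappa(y_j)}$.*

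*Proof.* Let $\zeta$ be a certificate with expected supremum $K$. For a finite set $F\subseteq X$ and $\beta>0$, put
$$
G(s)=\beta^{-1}\,\mathbb E\log\sum_{x\in F}e^{\beta(f+sy+\gamma)(x)},
$$
and let $\pi_x$ be the corresponding softmax weights. Differentiating twice gives
$$
G''(s)=\frac\beta2\,\mathbb E\sum_{x,x'}\pi_x\pi_{x'}(\nabla y)^2 .
$$
Gaussian integration by parts, followed by symmetrization in $(x,x')$, gives
$$
\mathbb E\sum_x\pi_x\zeta(x)=\beta\,\mathbb E\sum_{x,x'}\pi_x\pi_{x'}\operatorname{Cov}(\zeta(x),\nabla\gamma)=\frac\beta2\,\mathbb E\sum_{x,x'}\pi_x\pi_{x'}\operatorname{Cov}(\nabla\zeta,\nabla\gamma).
$$
By (4), $G''\le K$.

Let $\beta\to\infty$, and then let $F$ increase to a dense set. Both $\Phi(f+sy)$ and $Ks^2/2-\Phi(f+sy)$ are then convex in $s$. So $\Phi(f+sy)$ has a $K$-Lipschitz derivative, which at zero must equal the subgradient $\langle y,p^f\rangle$. The first claim follows.

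For the second claim, let $\zeta_j$ certify $y_j$ with expected supremum at most $K_j>0$, where $\sum_j\sqrt{K_j}<\infty$. Subtracting $\zeta_j(x_0)$ for a fixed $x_0$, we may assume $\|\zeta_j(x)\|_2\le\sqrt{2\pi}K_j$. Put $\theta_j=\sqrt{K_j}/\sum_i\sqrt{K_i}$. Then $\sum_j\zeta_j/\theta_j$ converges in $L^2$ at each point. It certifies $y$ by Cauchy–Schwarz, and its expected supremum is at most $(\sum_j\sqrt{K_j})^2$. ∎

**Proof of Theorem 4.** Insert Lemma 13 into (2) and use $\sum_t1/\sigma_t\le2\sqrt T$. ∎

## Appendix B. Proof of the Characterization

Let $\mathcal D=\mathcal U-\mathcal U$. This set is convex and symmetric, and contains the constants. Fix a map $\rho$ as in Definition 6, with range $X_0$ of size $N=N(\eta)$, and write $\lambda=\lambda(\eta)\ge1$. Let $\Phi_0$ and $S_0$ be the analogs of $\Phi$ and $S$ on $X_0$. Since $\gamma(x)-\gamma(\rho(x))$ is Gaussian, $d_k(x,\rho(x))\le\sqrt{\pi/2}\,\eta\le2\eta$.

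### B.1 The Upper Bound

We first turn slopes into certificates.

**Lemma 14.** *Let $v=A(u-\tilde u)$, where $A\ge0$ and $u,\tilde u\in\mathcal U$ have slopes $a_x,\tilde a_x$. Let $\|g\|_\infty\le m$. Then*
$$
\zeta(x)=A\big[(m+g(x))\,a_x+(m-g(x))\,\tilde a_x\big]
$$
*satisfies $\operatorname{Cov}(\nabla\zeta,\nabla\gamma)\ge\nabla g\,\nabla v$. Also, $\zeta(x)$ is $2Am$ times a convex combination of $a_x$ and $\tilde a_x$.*

*Proof.* The definition of slopes gives
$$
\operatorname{Cov}(a_{x'},\nabla\gamma)\le\nabla u\le\operatorname{Cov}(a_x,\nabla\gamma),
$$
and likewise for $\tilde u$. Since $m\pm g\ge0$,
$$
\operatorname{Cov}(\zeta(x),\nabla\gamma)\ge Am(\nabla u+\nabla\tilde u)+g(x)\nabla v,
$$
$$
\operatorname{Cov}(\zeta(x'),\nabla\gamma)\le Am(\nabla u+\nabla\tilde u)+g(x')\nabla v .
$$
Subtracting gives the inequality. The last claim is immediate. ∎

**Lemma 15.** *Let $b=\max(B_T,1)$ and $\theta=b/\sqrt T$. For every $y\in Y$ there is $v\in C(X)$ with $\|y-v\|_\infty\le2b/T$ that has a certificate satisfying $\sup_x\|\zeta(x)\|_2\le20\,\theta\log_2T$.*

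*Proof.* If $b>T$, take $v=0$. Otherwise, let $\varepsilon\ge b/T$. By the definition of $B_T$, each pair $p,p'$ satisfies $d_Y\le\varepsilon$ or $d_Y^2\le\theta d_{\rm cx}$. In both cases,
$$
d_Y(p,p')\le\varepsilon+(\theta/\varepsilon)\,d_{\rm cx}(p,p'). \tag{5}
$$

Suppose that $y$ were at distance at least $\varepsilon$ from $(\theta/\varepsilon)\mathcal D$. By the Hahn–Banach and Riesz theorems, some signed measure $\mu$ of norm $2$ would satisfy
$$
\langle y,\mu\rangle\ge2\varepsilon+(\theta/\varepsilon)\sup_{g\in\mathcal D}\langle g,\mu\rangle .
$$
Since $\mathcal D$ contains the constants, $\mu(X)=0$. Thus $\mu=p-p'$ for probability measures $p,p'$. The supremum is at least $d_{\rm cx}(p,p')$, which contradicts (5).

Let $J$ be the largest integer with $2^{-J}\ge b/T$, so that $0\le J\le\log_2T$. For $0\le j\le J$, we obtain $v_j\in2^j\theta\mathcal D$ with $\|y-v_j\|_\infty\le2^{-j}$, where we take $v_0=0$. Put $v=v_J$ and $g_j=2v-v_j-v_{j-1}$. Telescoping gives
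$$
(\nabla v)^2=\sum_{j=1}^J\nabla g_j\,\nabla(v_j-v_{j-1}).
$$
Here $\|g_j\|_\infty\le5\cdot2^{-j}$ and $v_j-v_{j-1}\in2^{j+1}\theta\mathcal D$. Lemma 14 dominates each summand using a process of pointwise norm at most $20\theta$. The sum of these processes is the required certificate. ∎

**Proof of the upper bound in Theorem 7.** Fix $y\in Y$ and take $v$ from Lemma 15. On $X_0$, its certificate has expected maximum at most $K_0=20\lambda\theta\log_2T$.

Given $f\in C(X)$, put $f_0(x_0)=\sup\{f(x):\rho(x)=x_0\}$. For $|s|\le1$, replacing $y$ and $\gamma$ by $y\circ\rho$ and $\gamma\circ\rho$, and then $y$ by $v$, gives
$$
|\Phi(f+sy)-\Phi_0(f_0+sv)|\le2\eta+2b|s|/T .
$$
By Lemma 13 applied on $X_0$, for $0\le s\le1$,
$$
D(f+sy\,\|\,f)\le S(f;sy)\le K_0s^2+8\eta+4bs/T .
$$
Take $s=1/\sigma_t$ in (2). Since $\eta=T^{-3/2}$,
$$
R_T\le\sqrt Tw+2\sqrt TK_0+8+4b=\sqrt Tw+40\lambda b\log_2T+8+4b. \qquad ∎
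$$

### B.2 The Lower Bound

For a probability measure $q$ on $X_0$, put $V(q)=\inf_f\,[\Phi_0(f)-\langle f,q\rangle]$. The next lemma is the source of convexity in the lower bound.

**Lemma 16.** *Suppose that $q(x)\ge1/(2N)$ for all $x\in X_0$. Then the infimum is attained at some $f_q$, and $f_q$ is the restriction of $-\lambda u$ to $X_0$ for some $u\in\mathcal U$.*

*Proof.* Since $\Phi_0(f)\ge\max f$, the objective is coercive modulo constants, so a minimizer $f=f_q$ exists. Ties have probability zero, so the gradient of $\Phi_0$ is the law of the maximizer. Therefore the event $E_x$ that $x$ maximizes $f+\gamma$ on $X_0$ has probability $q(x)$.

For a unit vector $\xi\in\mathcal G$ and $t>0$, Jensen's inequality gives $\exp(t\,\mathbb E[\xi\mid E_x])\le2Ne^{t^2/2}$. Taking $t=\lambda$ shows that the functional $\xi\mapsto\mathbb E[\xi\mid E_x]$ has norm at most $\lambda$. Write it as $\lambda\operatorname{Cov}(a_x,\cdot)$, with $\|a_x\|_2\le1$.

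On $E_x$, we have $f(x)+\gamma(x)\ge f(x')+\gamma(x')$ for all $x'\in X_0$. Taking conditional expectations gives
$$
-f(x')\ge-f(x)+\lambda\operatorname{Cov}\big(a_x,\gamma(x')-\gamma(x)\big).
$$
Hence the function
$$
u(\cdot)=\max_{x\in X_0}\Big[-f(x)/\lambda+\operatorname{Cov}\big(a_x,\gamma(\cdot)-\gamma(x)\big)\Big]
$$
lies in $\mathcal U$ and equals $-f/\lambda$ on $X_0$. ∎

We state the next bound for a general resolution $\eta$, as Appendix C needs this.

**Proposition 17.** *Let $T\ge64$ and $\eta>0$, and suppose that $Y$ is $(T,\eta)$-rich. If $y\in Y$ and $\Delta=\langle y,p-p'\rangle\ge4\eta$, then*
$$
R_T\ge c\min\left\{T\Delta,\ \frac{\sqrt T\Delta^2}{\lambda\,(d_{\rm cx}(p,p')+\eta)}\right\}-C .
$$

*Proof.* **Step 1: curvature on the cover.** Let $\bar p,\bar p'$ be the images of $p,p'$ under $\rho$. They satisfy
$$
\langle y,\bar p-\bar p'\rangle\ge\Delta/2,\qquad d_{\rm cx}(\bar p,\bar p')\le d_{\rm cx}(p,p')+4\eta .
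$$
With $\upsilon$ the uniform measure on $X_0$, define
$$
q=\tfrac12\upsilon+\tfrac14(\bar p+\bar p'),\qquad q_\pm=q\pm\tfrac14(\bar p-\bar p').
$$
Lemma 16 applies to all three measures. Using $f_{q_\pm}$ as a candidate in the definition of $V(q)$ gives
$$
V(q)\le V(q_\pm)+\langle f_{q_\pm},q_\pm-q\rangle\le V(q_\pm)+\tfrac\lambda4\,d_{\rm cx}(\bar p,\bar p').
$$
For $s\ge0$, we also have
$$
\Phi_0(f_q\pm sy)\ge V(q_\pm)+\langle f_q\pm sy,q_\pm\rangle,\qquad\Phi_0(f_q)=V(q)+\langle f_q,q\rangle .
$$
Since $q_++q_-=2q$, these combine to give
$$
S_0(f_q;sy)\ge\frac{s\Delta}4-\frac\lambda2\big(d_{\rm cx}(p,p')+4\eta\big).
$$

**Step 2: a reachable position.** Let $-\lambda u$ be the extension of $f_q$ from Lemma 16. Restricting to $X_0$ and rounding to $X_0$ give, respectively,
$$
\Phi(-\lambda u\pm sy)\ge\Phi_0(f_q\pm sy),\qquad\Phi(-\lambda u)\le\Phi_0(f_q)+3\lambda\eta .
$$
By richness, some $z\in\frac{\sqrt T}{64}Y+\mathbb R$ is within $\lambda\eta$ of $-\lambda u$. Putting $e=d_{\rm cx}(p,p')+24\eta$, we get
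$$
S(z;sy)\ge s\Delta/4-\lambda e/2 .
$$

**Step 3: the adversary's step size.** Let $\delta=1/(2\sqrt T)$ and $n=\lceil4\lambda e/(\delta\Delta)\rceil$. Then
$$
\frac{n\delta\Delta}8\le S(z;n\delta y)=\sum_{|i|<n}(n-|i|)\,S(z+i\delta y;\delta y).
$$
The weights sum to $n^2$, so some $i$ has $S(z+i\delta y;\delta y)\ge\delta\Delta/(8n)$.

If $n\le T/16$, then $z+i\delta y\in\frac{\sqrt T}{16}Y+\mathbb R$, and Lemma 12 gives $R_T\ge cT\Delta/n$. If $n>T/16$, then $T\Delta/n\le32$, while $R_T\ge0$. In both cases $R_T\ge cT\Delta/n-C$. The claim follows from $n\le1+8\sqrt T\lambda e/\Delta$. ∎

It remains to show that the adversary can also force the prior regret.

**Lemma 18.** *If $T\ge64$ and $Y$ is $(T,\eta)$-rich, then $R_T\ge c\sqrt Tw-C\sqrt T\lambda\eta$.*

*Proof.* Fix $x_0\in X$. The function $u=d_k(\cdot,x_0)$ lies in $\mathcal U$, and $u\le\sqrt{2\pi}\,w$. A standard normal $\xi$ satisfies $\mathbb E(\xi-2\lambda)_+\le e^{-2\lambda^2}/\sqrt{2\pi}$. Subtracting $\gamma(x_0)$ and rounding to $X_0$ therefore gives
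$$
\Phi(-2\lambda u)\le5\lambda\eta+\sum_{x\in X_0}u(x)\,\mathbb E(\xi-2\lambda)_+\le5\lambda\eta+\frac w{16}.
$$
By richness, some $z\in\frac{\sqrt T}{16}Y+\mathbb R$ is within $4\lambda\eta$ of $-4\lambda u$. Then $\Phi(z)\ge z(x_0)\ge-4\lambda\eta$. Rearranging $D(z/2\,\|\,z)\ge0$ gives
$$
W(z)\le2\Phi(z/2)-\Phi(z)\le w/8+18\lambda\eta .
$$
Now apply Lemma 12. ∎

**Proof of the lower bound in Theorem 7.** Fix $y,p,p'$ and put $\Delta=\langle y,p-p'\rangle\ge 0$. If $\Delta<4/T$, this choice contributes at most $4$ to $B_T$. Otherwise $\Delta\ge4\eta$ and $\sqrt T\Delta^2/\eta=T^2\Delta^2\ge T\Delta$. Proposition 17 then gives
$$
R_T\ge\frac c\lambda\min\left\{T\Delta,\ \frac{\sqrt T\Delta^2}{d_{\rm cx}(p,p')}\right\}-C .
$$
Taking the supremum yields $R_T\ge cB_T/\lambda-C$. Average this with Lemma 18. ∎

**Proof of Corollary 8.** The lower bound gives $\max(B_T,1)\le C\lambda K\sqrt T$. Apply Lemma 15. ∎

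## Appendix C. Regret Bounds in Sobolev Spaces

We use three standard facts.

**Wavelets** (Triebel, 2006). Fix an integer $M\ge2+d/2$. Elements of $Y$ extend boundedly to the Besov space $B^s_{r,\infty}(\mathbb R^d)$, and so have expansions $y=\sum_{j\ge0}\sum_ic_{ji}\psi_{ji}$ that converge uniformly on $X$. With $h=2^{-j}$, level $j$ has $O(h^{-d})$ terms. Its functions $\psi_{ji}$ are supported in balls of radius $Ch$ centered on $h\mathbb Z^d$, with $O(1)$ functions per center. Their derivatives of order $m\le M$ are bounded by $Ch^{-m}$, and
$$
\|(c_{ji})_i\|_{\ell^r}\le Ch^{s-d/r}. \tag{6}
$$

**The RKHS.** For finite $\nu$, the RKHS consists of the restrictions to $X$ of $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm (Wendland, 2005). For $\nu=\infty$, it contains every polynomial multiplied by a fixed Gaussian function (Steinwart et al., 2006).

**Increments.** Along a line, $\gamma$ has spectral density at most $C(1+|\xi|)^{-2\nu-1}$. For $\nu=\infty$, this holds with any finite exponent. Let $e_m(h)$ be the standard deviation of the $m$-th difference of $\gamma$ with step $h\le1/4$. Integrating $|e^{ih\xi}-1|^{2m}$ against the spectral density gives
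$$
e_m(h)\le Ch^{\min(\nu,m)}\sqrt{\log(1/h)},\qquad m=1,2. \tag{7}
$$
Similarly, $d_k(x,x')\le C|x-x'|^\alpha$ whenever $\alpha<\nu$ and $\alpha\le1$. The class $Y$ is uniformly Hölder. Rounding to a grid and applying Dudley's bound therefore gives $\lambda(\eta)=O(\sqrt{\log(1/\eta)})$ as $\eta\to0$.

The next lemma supplies elements of $\mathcal D$.

**Lemma 19.** *Let $v$ be a combination of at most $n$ wavelets of level $j$, with coefficients in $[-1,1]$. Put $h=2^{-j}$ and $A=\min\{h^{-\bar\nu},n/h\}$. Then $v\in CA\,\mathcal D$ and $\kappa(v)\le CA\sqrt{j+1}$.*

*Proof.* Suppose first that $\nu<2$. For each wavelet choose a smooth bump $\chi_i\ge|\psi_{ji}|$ at scale $h$. Split the indices into $O(1)$ families within which these bumps have disjoint supports. The functions $\chi_i$ and $\chi_i+c_i\psi_{ji}$ are nonnegative. Their RKHS norms are at most $Ch^{-\nu}$, by interpolation between $L^2$ and $H^M$. A sum of nonnegative functions with disjoint supports equals their maximum. Hence, within each family, both $\sum_i\chi_i$ and $\sum_i(\chi_i+c_i\psi_{ji})$ lie in $Ch^{-\nu}\mathcal U$. This shows that $v\in Ch^{-\nu}\mathcal D$, with slopes in the convex hull of $O(h^{-d})$ vectors of norm at most one.

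Next, for finite $\nu$, the coordinate functions belong to the RKHS. So an ordinary convex function whose gradient is bounded by $L$ on $X$ lies in $CL\,\mathcal U$, with slopes in a fixed $d$-dimensional space. We use this in two ways.

- The function $v+Ch^{-2}|x|^2$ is convex. Hence $v\in Ch^{-2}\mathcal D$.
- If $x_i$ is the center of $\psi_{ji}$, then $c_i\psi_{ji}+Ch^{-1}\sqrt{h^2+|x-x_i|^2}$ is convex and $C/h$-Lipschitz. Indeed, the Hessian of the square root is at least $(c/h)I$ on the support of $\psi_{ji}$. Summing over $i$ gives $v\in(Cn/h)\mathcal D$.

For $\nu=\infty$, choose $d$ RKHS functions that approximate the coordinates in $C^1$ on a larger cube. After a cutoff, they agree on $X$ with a smooth diffeomorphism of $\mathbb R^d$ that is the identity outside a compact set. The two arguments above apply in these coordinates, since the bounds on supports and on second derivatives change only by constants.

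In each representation, the slopes have expected supremum at most $C\sqrt{j+1}$. Since $\|v\|_\infty\le C$, Lemma 14 with $g=v$ gives the bound on $\kappa(v)$. ∎

For the lower bounds, we use two interlaced measures on a line.

**Lemma 20.** *Let $h\le1/4$ and $2nh\le1$. There are probability measures $p,p'$ and $y\in Y$ with*
$$
\langle y,p-p'\rangle=c\,h^{s-d/r}n^{-1/r},\qquad d_{\rm cx}(p,p')\le e_1(h)/n+e_2(h).
$$

*Proof.* Let $x_i=(ih,0,\dots,0)$ for $0\le i\le2n$, and put
$$
p=\frac1n\sum_{i\text{ odd}}\delta_{x_i},\qquad p'=\frac1{2n}\sum_{i\text{ odd}}(\delta_{x_{i-1}}+\delta_{x_{i+1}}).
$$
For $u\in\mathcal U$, let $b_i=u(x_{i+1})+u(x_{i-1})-2u(x_i)$. The slope inequality at $x_i$ gives $b_i\ge-e_2(h)$. The sum $\sum_{i=1}^{2n-1}b_i$ telescopes, and is at most $2e_1(h)$. Therefore
$$
-n\,e_2(h)\le\sum_{i\text{ odd}}b_i\le2e_1(h)+n\,e_2(h).
$$
The middle term equals $2n\langle u,p'-p\rangle$, which proves the bound on $d_{\rm cx}$.

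Let $\chi$ be a smooth function supported in the ball of radius $1/2$, with $\chi(0)=1$. Put $y=\Delta\sum_{i\text{ odd}}\chi((\cdot-x_i)/h)$, so that $\langle y,p-p'\rangle=\Delta$. Its $W^{s,r}$ norm is at most $C\Delta n^{1/r}h^{d/r-s}$. This follows by direct computation for integer $s$, and by interpolation otherwise. Choose $\Delta$ accordingly. ∎

**Proof of Theorem 9.** By the definition (1) of $s^*$, for $h\le1$,
$$
\sup_{n\ge1}\ n^{-2/r}\min\{h^{-\bar\nu},n/h\}=h^{-2(s^*-d/r)}. \tag{8}
$$
The supremum, taken over real $n$, is attained at $n=h^{1-\bar\nu}$ if $\bar\nu>1$ and $r>2$, and at $n=1$ otherwise.

*Suppose that $s>s^*$.* At level $j$, sort the coefficients by decreasing magnitude. Group those of rank in $[n,2n)$, for $n=1,2,4,\dots$. There are $O(j+1)$ groups. By (6), the coefficients in group $n$ are at most $Ch^{s-d/r}n^{-1/r}$ in magnitude. Since $\kappa$ is homogeneous of degree two, Lemma 19 and (8) bound its value on each group by $C\sqrt{j+1}\,h^{2(s-s^*)}$. Lemma 13 then gives
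$$
\sup_{y\in Y}\sqrt{\kappa(y)}\le C\sum_{j\ge0}(j+1)^{5/4}\,2^{-j(s-s^*)}<\infty .
$$
Theorem 4 proves the first claim.

*Suppose that $s<s^*$.* Apply Lemma 20 with $n=\lceil h^{1-\bar\nu}/4\rceil$ if $\bar\nu>1$ and $r>2$, and with $n=1$ otherwise. Put $\eta=h^{s+3}$. For small $h$, the resulting $\Delta$ satisfies $\Delta\ge ch^s\ge4\eta$. By (7) and (8),
$$
\frac{\Delta^2}{\lambda(\eta)\,(d_{\rm cx}(p,p')+\eta)}\ge\frac{c\,h^{-2(s^*-s)}}{\log(1/h)} .
$$
The elements of $\mathcal U$ are uniformly Hölder. By mollification, each is within $\eta$ of $h^{-K}Y+\mathbb R$, for a fixed exponent $K$.

Now take $h=T^{-\varepsilon}$, with $\varepsilon>0$ so small that $\varepsilon\max(K,s)<1/4$. For large $T$, the class $Y$ is then $(T,\eta)$-rich, and $T\Delta\ge T^{3/4}$. Proposition 17 gives
$$
R_T\ge c\min\big\{T^{3/4},\ T^{1/2+2\varepsilon(s^*-s)}/\log T\big\}-C,
$$
which proves the second claim. ∎

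**Proof of Corollary 10.** Let $d_{\rm cx}$ and $\mathcal U$ refer to the unscaled kernel. Scaling the prior by $\tau/\sqrt T$ scales $w$, $\mathcal U$ and $d_{\rm cx}$ by the same factor. The prior regret is thus of order $\tau$, and
$$
B_T=T\sup_{p,p'}\min\big\{d_Y,\ d_Y^2/(\tau\,d_{\rm cx})\big\}.
$$
We have $\lambda=O(\sqrt{\log T})$. Also $\mathcal U\subseteq CY+\mathbb R$, because $\alpha<\nu$ and $\alpha\le1$. Since $\tau\le T/\log T$, the richness condition holds for large $T$. By Theorem 7, it remains to estimate $B_T$.

Truncate the wavelet expansion at scale $h$. By (6) and Lemma 19, the remainder is at most $Ch^\alpha$, and the truncated sum lies in $Ch^{\alpha-\bar\nu}\mathcal D$. Hence
$$
d_Y\le Ch^\alpha+Ch^{\alpha-\bar\nu}d_{\rm cx}.
$$
Optimizing over $h$ gives $d_Y\le Cd_{\rm cx}^{\alpha/\bar\nu}$. As $2-\bar\nu/\alpha\le0$,
$$
B_T\le CT\sup_{\Delta>0}\min\big\{\Delta,\ \Delta^{2-\bar\nu/\alpha}/\tau\big\}=CT\tau^{-\alpha/(\bar\nu-\alpha)} .
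$$

Conversely, apply Lemma 20 with $r=\infty$ and with $n$ as in the proof of Theorem 9. This gives a pair with $d_Y\ge ch^\alpha$ and $d_{\rm cx}\le Ch^{\bar\nu}\sqrt{\log(1/h)}$. Taking $h=\frac14\tau^{-1/(\bar\nu-\alpha)}$ matches the upper bound within a factor $O(\sqrt{\log T})$. The two terms of the rate balance at $\tau=T^{1-\alpha/\bar\nu}$. ∎

**Proof of Corollary 11.** Let $\gamma_m$ be independent Matérn processes of smoothness $1/m$. Choose $c_m>0$ with $\sum_mc_m\mathbb E\|\gamma_m\|_\infty<\infty$, and let $\gamma=\sum_mc_m\gamma_m$. Given $s>d/r$, choose $m$ with $s>d/r+1/(2m)$. The proof of Theorem 9 provides certificates $\zeta$ relative to $\gamma_m$, with expected suprema bounded uniformly over the ball. By independence, $\zeta/c_m$ satisfies (4) relative to $\gamma$. Project it onto $\mathcal G$ and apply Theorem 4. ∎
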